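# One Sketch and No Swaps: Spectrum-Revealing Bounds for Randomized Blocked Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized blocked Cholesky factorization of Xiao and Gu takes all of its pivots greedily from one Gaussian sketch with $p$ rows, which it updates and never redraws. Their error bounds depend on a second stage of swaps. We analyze the first stage alone, unmodified, in exact arithmetic, for every positive definite $n\times n$ matrix.

For every block size $b\le p$, the first stage reveals the spectrum up to a polynomial factor, if the eigenvalue indices may be displaced by a constant factor plus $O(b)$. If $p\ge\log n$ and the number of pivots is a multiple $k$ of $b$ with $Cr\log n\le k\le n/\log n$, then the residual is a matrix of rank $O(b+k\log n/p)$ plus a matrix of Frobenius norm $O(\sqrt n+\sqrt r\,n/k)\,\lambda_{r+1}$. For $b=1$ and $p\ge C(r+\log^2n)$, the low-rank term is absent. These bounds hold with probability at least $1-1/n$.

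In the worst case, no choice of pivots improves this order of error. By contrast, diagonal pivoting and every factorization that meets the swap criterion can have error of order $n\lambda_{r+1}$ for all $k<n/2$.

## I. Introduction

### A. Kernel matrices and pivoted Cholesky factorization

Large kernel computations commonly replace the kernel matrix $A$ by a partial Cholesky factorization $LL^T$ of rank $k\ll n$ [2]. The quality of this replacement is decided by the pivots. The classical rule takes the largest diagonal entry of the Schur complement, one pivot at a time.

Xiao and Gu [1] proposed a two-stage alternative. The first stage forms one small random sketch of $A$, finds a block of pivots by QR with column pivoting (QRCP) on the sketch, updates the sketch, and repeats. The second stage swaps pivots until a local criterion holds. That criterion, with parameter $g>1$, gives
$$\|A-LL^T\|_2\le g(n-k)(k+1)\,\lambda_{k+1}(A). \tag{1}$$
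They report that swaps are rarely needed, and that the leading eigenvalues are approximated much better than under diagonal pivoting. Their theorem explains neither observation, since it says nothing about the first stage.

### B. Greedy pivots from a recycled sketch

Three things stand in the way of an analysis.

First, QRCP compares *column norms* of the Schur complement, while Cholesky factorization divides by *diagonal entries*. The multipliers need not be bounded by one.

Second, within a block, QRCP and Cholesky factorization update different matrices.

Third, the Schur complement depends on the sketch that is used to measure it. Linear sketches can fail under adaptive queries [6].

The third issue also arises in randomized QRCP [3], [4]. The analysis in [5] conditions on the permutation and then treats the sketch as Gaussian. The permutation is a function of the sketch, so we do not use this step. In recent work on sketched pivoting, Divan and Gilles [7] single out blocking and small recycled sketches as beyond their analysis.

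### C. Guarantees for other pivoting rules

Diagonal pivoting has a worst-case bound exponential in $k$ [8]. Determinant arguments give better convergence rates for greedy methods of this kind [9], [10].

Randomly pivoted Cholesky has nearly optimal trace error [11], [12]. Ridge leverage score sampling [13] attains the worst-case Frobenius error of Corollary 3 below, up to logarithms. These two methods draw fresh randomness as they proceed. Fornace and Lindsey [14] prove trace bounds for a greedy rule that divides squared column norms by diagonal entries.

None of these results covers the first stage of [1], and we know of no earlier error bound for it.

### D. Our Contributions

**Bounds without swaps:** For all $b\le p$, the first stage reveals the spectrum up to a polynomial factor and a displacement of indices (Theorem 1). The number of pivots may far exceed $p$.

**Error of optimal order:** With logarithmic oversampling and $p\ge\log n$, the Frobenius error has the best order possible for Cholesky pivots, apart from $O(b+k\log n/p)$ eigenvalues of the residual. This holds for $k\le n/\log n$ (Theorem 2). For $b=1$ and $p\ge C(r+\log^2n)$, no eigenvalue is excepted (Corollary 3).

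**Separations:** The swap criterion can force a polynomially larger error than the first stage achieves with $b=1$. The same is true of reading only a nearly linear number of entries. We also show that blocking can cost a factor of order $b$ in the largest residual eigenvalue.

### E. Paper Summary

Section II describes the algorithm. Section III states the results, and Section IV proves them. Section V gives lower bounds and comparisons, and Section VI concludes.

## II. The Setup and Background

### A. Notation

Throughout, $A$ is real symmetric positive definite of order $n\ge3$, and arithmetic is exact. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order, and are zero when $j$ is out of range. We write $\|\cdot\|$ for the 2-norm and $\log_+=\max(\log,0)$. The letter $C$ denotes absolute constants, and $x\lesssim y$ means $x\le Cy$. Submatrices use MATLAB notation.

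Given distinct pivots $\pi_1,\pi_2,\dots$, set $R_0=A$ and
$$d_i=R_{i-1}(\pi_i,\pi_i),\qquad \ell_i=R_{i-1}e_{\pi_i}/\sqrt{d_i},\qquad R_i=R_{i-1}-\ell_i\ell_i^T .$$
With $L_k=(\ell_1,\dots,\ell_k)$ we have $A=L_kL_k^T+R_k$. The *residual* $R_k$ is the Schur complement padded with zeros, and $A\succeq R_1\succeq R_2\succeq\dots\succeq0$. Weyl's inequalities give
$$\lambda_{j+s}(A)-\lambda_{s+1}(R_k)\le\sigma_j^2(L_k)\le\lambda_j(A),\qquad \lambda_{k+j}(A)\le\lambda_j(R_k)\le\lambda_j(A). \tag{2}$$

### B. Randomized blocked Cholesky factorization

The following is Algorithm 2 of [1], written without explicit permutations.

> **Algorithm 1** (Xiao and Gu)
>
> **Inputs:** $A$; block size $b$; sketch size $p$ with $b\le p\le n$; rank $k\le n$.
>
> **Initialize:** draw $\Omega\in\mathcal N(0,1)^{p\times n}$ and compute $B=\Omega A$.
>
> **Repeat** until $k$ pivots are chosen, shortening the last block if necessary:
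> 1. Run $b$ steps of QRCP on $B$ to obtain the next $b$ pivots.
> 2. Compute the corresponding Cholesky columns $L_{\rm new}$.
> 3. Update $B\leftarrow B-(\Omega L_{\rm new})L_{\rm new}^T$.

A block that starts after $i$ pivots has $B=\Omega R_i$. Almost surely every submatrix of $\Omega$ has full rank. Then $B$ has rank $\min(p,n-i)$, so the algorithm does not break down. Ties may be resolved arbitrarily.

To state the swap criterion of [1], let $\alpha$ be the largest diagonal entry of $R_k$. Let $\widehat A$ be the principal submatrix of $A$ on the pivots together with the index of that entry. The criterion is equivalent to
$$\alpha\max_i\,(\widehat A^{-1})_{ii}\le g. \tag{3}$$

### C. Gaussian matrices

Put $G=\Omega/\sqrt p$. We use three standard facts [20]–[22].

* **(G1)** If $f(G)$ is $\Lambda$-Lipschitz in the Frobenius norm, its variance is at most $\Lambda^2/p$. Each of the events $\pm(f-\mathbb Ef)>\Lambda\sqrt{2x/p}$ has probability at most $e^{-x}$.
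* **(G2)** For fixed $X$, we have $\mathbb E\|GX\|_F^2=\|X\|_F^2$ and $\mathbb E\|GX\|\le\|X\|+\|X\|_F/\sqrt p$.
* **(G3)** A standard Gaussian $u\times v$ matrix with $u\ge v$ has $\mathbb E\sigma_1\le\sqrt u+\sqrt v$ and $\mathbb E\sigma_v\ge\sqrt u-\sqrt v$.

In particular, $\|\Omega\|\le4\sqrt n$ except with probability $e^{-2n}\le n^{-3}$.

## III. Main results

### A. Bounds for every block size and sketch size

For $1\le j\le k$, define
$$\beta(k,j)=\min\{e\,k^{k/(k-j+1)},\ k\,4^{k-1}\}.$$

**Theorem 1.** *Let $b\le p\le n$. With probability at least $1-1/n$, Algorithm 1 satisfies, for all $1\le j\le k\le n$ and all integers $s\ge0$,*
$$\lambda_{b+s}(R_{k-1})\le\tau\,\sigma_j^2(L_k),\qquad \tau=4(bn)^{3/2}\,\beta(k,j)\;n^{\frac{k+5}{(p-b+1)(s+1)}} .$$

Fix $0<\varepsilon<1$, and take $s=\lfloor(k+5)/(p-b+1)\rfloor$ and $j\le(1-\varepsilon)k+1$. Then $\tau\le11\,b^{3/2}n^{5/2}k^{1/\varepsilon}$, and (2) gives
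$$\lambda_{b+s}(R_k)\le\tau\lambda_j(A),\qquad \lambda_j(A)\ge\sigma_j^2(L_k)\ge\lambda_{k+b+s-1}(A)/\tau .$$
Thus both a residual bound and a singular value bound hold without swaps, with displaced indices.

For $b=1$, the choice $s=0$, $j=k$ gives a bound with no displacement:
$$\|R_{k-1}\|\le k\,4^k\,n^{3/2+(k+5)/p}\,\lambda_k(A).$$

### B. Error of optimal order

Fix $1\le r<n$, and let $U\in\mathbb R^{n\times r}$ hold orthonormal leading eigenvectors of $A$. Fix any set $D$ of $m$ indices such that
$$\sigma_r(U(D,:))\ge1/2 .$$
One can always take $m=n$, and a smaller $m\ge r$ is available when the leading eigenvectors are localized. The algorithm knows neither $r$ nor $D$. Write
$$\kappa=\frac{k\log n}{p}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\max(b,\log n)\le p\le n$, and run Algorithm 1 for $t$ blocks, where $k=tb\le n$. Each statement below holds with probability at least $1-1/n$.*

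*(a) If $k\ge Cr\log n$, then with $s=\lceil C(b+\kappa)\rceil$,*
$$\Big(\sum_{s<j\le r}\lambda_j^2(R_k)\Big)^{1/2}\le C\Big(\sqrt{m+t\log n}+\frac{\sqrt r\,m}{k}\Big)\lambda_{r+1}(A).$$

*(b) Let $\eta^2=1+b\log n/p$. If $p\ge C(r+\log n)$ and $t\ge C\eta^2r\log n$, then*
$$\Big(\sum_{j\le r}\lambda_j^2(R_k)\Big)^{1/2}\le C\Big(\eta\sqrt m+\frac{\sqrt r\,m}{t}+\kappa\Big)\lambda_{r+1}(A).$$

The eigenvalues with $j>r$ are already controlled by (2).

**Corollary 3.** *If $b=1$, $C(r+\log^2n)\le p\le n$ and $Cr\log n\le k\le n$, then with probability at least $1-1/n$,*
$$\|A-L_kL_k^T\|_F\le C\Big(\sqrt n+\frac{\sqrt r\,n}{k}\Big)\lambda_{r+1}(A). \tag{4}$$
*The right side also bounds $\lambda_j(A)-\sigma_j^2(L_k)$ for every $j$.*

Remarks:

(1) No bound involves a condition number or an eigenvalue gap.

(2) For $m=n$ and $k\le n/\log n$, part (a) gives (4) after removing the $s$ largest eigenvalues of $R_k$. This is informative when $s<r$. For example, take $k$ of order $r\log n$, $p$ of order $\delta^{-1}\log^2n$, and $b\le\min(p,\delta r)$. Then $s=O(\delta r)$, so a polylogarithmic sketch serves ranks far larger than itself.

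(3) Proposition 8 shows that the order in (4) is optimal among all pivot sets, even after removing $r/4$ eigenvalues.

(4) Theorem 2 compares with $\lambda_{r+1}$ for $r\lesssim k/\log n$. Bound (1) compares with $\lambda_{k+1}$, and remains the stronger of the two for very rapidly decaying spectra.

**Complexity analysis:** The algorithm is unchanged. It costs $O(n^2p+nk^2)$ operations, and makes one pass over $A$ apart from reading the $k$ pivot columns.

## IV. Proofs

A sequence of $k$ pivots carries only $O(k\log n)$ bits about $\Omega$. We take a union bound over all such sequences, as in description-length arguments for adaptive data analysis [17]. This is too weak to control the length of a single sketched vector. We therefore arrange the proof around sums over many directions, which share the cost of the union bound.

### A. What one pivot guarantees

Suppose step $i$ belongs to a block that starts from the residual $R$. Let $Q_i$ be the orthogonal projector in $\mathbb R^p$ that removes the vectors $G\ell_{i'}$ for the earlier steps $i'$ of this block.

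Those $\ell_{i'}$ span the same space as the corresponding columns of $R$, so $Q_i$ is the projector that QRCP applies. Also $Q_iGR=Q_iGR_{i-1}$. Therefore
$$\rho_i:=\max_j\|Q_iGR_{i-1}e_j\|=\|Q_iGR_{i-1}e_{\pi_i}\|=\sqrt{d_i}\,\|Q_iG\ell_i\| . \tag{5}$$

Within a given block we write $\rho_{(h)},Q_{(h)},d_{(h)}$ for the quantities of its $h$th step. The $\rho_{(h)}$ are positive and nonincreasing. Since $Q_{(h)}$ has corank $h-1$,
$$\sigma_h(GR)\le\sqrt n\,\rho_{(h)},\qquad \sum_{j\ge h}\sigma_j^2\big(GR(:,D)\big)\le\|Q_{(h)}GR(:,D)\|_F^2\le m\rho_{(h)}^2 . \tag{6}$$

The next lemma replaces the missing bound on the multipliers. It builds a triangular family of vectors like that of empirical interpolation [18], and uses a determinant argument in the spirit of [9].

**Lemma 4.** *Every step satisfies $d_i\ge\rho_i/(\sqrt n\|G\|)$. Moreover, if $I$ is any set of $q$ steps with pivot set $P$, then for $1\le j\le q$,*
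$$\min_{i\in I}\rho_i\le\sqrt n\,\|G\|\,\beta(q,j)\,\lambda_j(A(P,P)).$$

*Proof.* Define
$$y_i=Q_iGR_{i-1}e_{\pi_i}/\rho_i,\qquad g_i=G^Ty_i,\qquad \phi_i=R_{i-1}g_i/\rho_i .$$
Here $y_i$ is a unit vector. By (5), all entries of $\phi_i$ have modulus at most one. The entry at $\pi_i$ is one, and the entries at earlier pivots vanish. Since $R_{i-1}\preceq A$, we have $R_{i-1}A^{-1}R_{i-1}\preceq R_{i-1}$. Hence
$$\phi_i^TA^{-1}\phi_i\le\frac{g_i^TR_{i-1}g_i}{\rho_i^2}=\frac{g_i^T\phi_i}{\rho_i}\le\frac{\sqrt n\|G\|}{\rho_i}. \tag{7}$$
Cauchy–Schwarz gives $1=\phi_i(\pi_i)^2\le d_i\,g_i^TR_{i-1}g_i/\rho_i^2$. With (7), this proves the first claim.

Let $\Phi=(\phi_i)_{i\in I}$ and $T=\Phi(P,:)$. Then $T$ is unit lower triangular, with entries bounded by one. From $T=A^{1/2}(P,:)\,A^{-1/2}\Phi$ and (7),
$$\sigma_j^2(T)\le\lambda_j(A(P,P))\,\frac{q\sqrt n\|G\|}{\min_{I}\rho_i}.$$
It remains to show $q\,\sigma_j^{-2}(T)\le\beta(q,j)$.

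Forward substitution bounds the absolute row and column sums of $T^{-1}$ by $2^{q-1}$. Thus $\sigma_j^{-2}(T)\le4^{q-1}$. Next, $\det T=1$ and $\|T\|_F^2\le q^2$, so the arithmetic–geometric mean inequality gives
$$1\le\Big(\frac{q^2}{j-1}\Big)^{j-1}\sigma_j^{2(q-j+1)}(T)\le q^{j-1}e^{q-j+1}\sigma_j^{2(q-j+1)}(T),$$
where the first factor is read as $1$ when $j=1$. This yields the other term in $\beta$. ∎

We also use the potential $F(R)=\sum_j\log_+\lambda_j(R)$, which satisfies
$$F(R_i)\le F(R_{i-1})-\log_+d_i . \tag{8}$$
To see this, let $Z$ hold the eigenvectors of $R_i$ with eigenvalue above one. They are orthogonal to $e_{\pi_i}$. The compression of $R_{i-1}$ to the columns $(e_{\pi_i},Z)$ has determinant $d_ie^{F(R_i)}$, and by interlacing this is at most $e^{F(R_{i-1})}$. Together with $R_i\preceq R_{i-1}$, this proves (8).

### B. Uniform estimates and the proof of Theorem 1

Call any sequence of at most $k$ distinct indices a *candidate*. There are at most $n^{k+1}$ candidates. Each determines Cholesky columns and a residual that do not depend on $\Omega$. We select their eigenvectors and singular vectors by a fixed rule, and write $Z_j$ for the $j$ leading eigenvectors of a residual.

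Suppose we attach at most $n$ Lipschitz functions of $G$ to each candidate. By (G1) with $x=(k+5)\log n\le6k\log n$, with probability at least $1-n^{-3}$ every attached $\Lambda$-Lipschitz function satisfies
$$f\le\mathbb Ef+\Lambda\sqrt{12\kappa}. \tag{9}$$
The same holds for the lower tail.

**Lemma 5.** *Let $1\le c\le p$. With probability at least $1-n^{-3}$, every candidate residual and every $0\le u\le n-c$ satisfy*
$$\sigma_c(\Omega Z_{c+u})\ge c^{-3/2}\,n^{-\frac{k+5}{(p-c+1)(u+1)}} .$$

*Proof.* For a fixed candidate, $H=\Omega Z_{c+u}$ is standard Gaussian. If $\sigma_c(H)\le\epsilon$, then $H$ has norm at most $\epsilon$ on a subspace of dimension $u+1$. Take a basis matrix of this subspace, and normalize a square submatrix of maximal volume to the identity. By Cramer's rule all entries are then bounded by one, so each basis vector has norm at most $\sqrt c$.

Consequently, some $u+1$ columns of $H$ each lie within $\epsilon\sqrt c$ of the span of the other $c-1$ columns. For a fixed choice of columns, these distances are independent $\chi_{p-c+1}$ variables. Each is at most $x$ with probability at most $x^{p-c+1}$. There are $\binom{c+u}{u+1}\le c^{u+1}$ choices, so
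$$\Pr[\sigma_c(H)\le\epsilon]\le(\epsilon c^{3/2})^{(p-c+1)(u+1)} .$$
At the stated threshold this equals $n^{-k-5}$. Sum over the candidates and over $u$. ∎

*Proof of Theorem 1.* Assume $\|\Omega\|\le4\sqrt n$, and assume the conclusion of Lemma 5 with $c=b$ for every $k\le n$. The failure probability is at most $n^{-3}+n^{-2}\le1/n$.

We may suppose $b+s\le n$. If step $i\le k$ lies in a block starting from $R$, then $R\succeq R_{k-1}$, and (6) gives
$$\sqrt n\,\rho_i\ge\sigma_b(GR)\ge\sigma_b(GZ_{b+s})\,\lambda_{b+s}(R_{k-1}).$$
Apply Lemma 4 to the first $k$ steps, and insert the bounds for $\|\Omega\|$ and $\sigma_b(\Omega Z_{b+s})$. Finally, $\lambda_j(A(P,P))=\sigma_j^2(L_k(P,:))\le\sigma_j^2(L_k)$. ∎

### C. The sketched columns become small

From now on, scale $A$ so that $\lambda_{r+1}(A)=1$. We follow only the first $c$ steps of each block, where $c$ is a parameter of the analysis.

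**Proposition 6.** *Let $\max(b,\log n)\le p\le n$, $k=tb\le n$ and $1\le c\le\min(r,\lceil b/2\rceil)$. Put*
$$a^2=1+\frac rp,\qquad \eta^2=1+\frac{b\log n}{cp},\qquad \rho_*=C_*\Big(\eta+\frac{\sqrt{rm}}{ct}+\frac{\kappa}{a\sqrt{cm}}\Big).$$
*For suitable absolute constants $C_*$ and $C_0$, if $ct\ge C_0\eta^2r\log n$, then with probability at least $1-5n^{-3}$ some block has $\rho_{(c)}\le\rho_*$.*

The proof occupies this subsection.

**Splitting the sketch.** Let $W\in\mathbb R^{n\times r}$ vanish outside the rows $D$, with $W(D,:)^T$ equal to the pseudoinverse of $U(D,:)$. Then $W^TU=I$ and $\|W\|\le2$. Write
$$G=K+N,\qquad K=GUW^T,\qquad N=G(I-UW^T).$$
The matrix $I-UW^T$ annihilates $U$ and has norm at most $3$. Hence
$$\|(I-UW^T)X\|\le3\qquad\text{whenever }XX^T\preceq A . \tag{10}$$
For a residual $R$, let $Y\in\mathbb R^{n\times r}$ hold the left singular vectors of $R^{1/2}W$. For a block, let $L_J$ denote its first $c$ Cholesky columns. Put $t_0=\lceil2r/c\rceil$.

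**Five events.** Each of the following fails with probability at most $n^{-3}$. We assume all five.

* **(E1)** $\|G\|\le4\sqrt n$.
* **(E2)** $\|GU\|\lesssim a$. This follows from (G1), (G3) and $p\ge\log n$.
* **(E3)** Every residual of at most $bt_0$ pivots satisfies $\sigma_c(GZ_{c+u})\ge n^{-2-\xi/(u+1)}$ for $0\le u\le n-c$, where $\xi=2(bt_0+5)/p\lesssim br/(cp)$. This is Lemma 5 with $bt_0$ in place of $k$, since $p-c+1\ge p/2$.
* **(E4)** $\sum_{\rm blocks}\|NL_J\|_F^2\lesssim ct+\kappa=ct\eta^2$.
* **(E5)** Every candidate residual satisfies $\sum_{j\le v}\sigma_j^2(NR^{1/2}Y)\lesssim a^2v+\kappa$ for $1\le v\le r$.

For (E4), collect the $ct$ relevant columns of a candidate of length $k$ in a matrix $X$. Then $XX^T\preceq A$. By (10) and (G2), $\|NX\|_F$ is $3$-Lipschitz with mean at most $3\sqrt{ct}$, so (9) applies.

For (E5), the square root of the sum is $3$-Lipschitz by (10). Its mean is at most $\sqrt v\,\mathbb E\|NR^{1/2}Y\|\lesssim a\sqrt v$, so (9) applies again.

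**Many blocks are good.** Apply Lemma 4, with $j=r+1$, to the first $c$ steps of the first $t_0$ blocks. Here $2r\le q\le n$, so $\beta(q,r+1)\le en^2$. Therefore one of these blocks has
$$\rho_{(c)}\le11n^3 . \tag{11}$$

Let $R$ be the residual at the start of this block. By (6) and (E3),
$$\lambda_{c+u}(R)\le n^{8+\xi/(u+1)} .$$
For $h<c$, Lemma 4, (6), (E1) and (E3) give
$$d_{(h)}\ge\frac{\sigma_h(GR)}{4n^{3/2}}\ge\frac{\lambda_h(R)\,\sigma_c(GZ_c)}{4n^{3/2}}\ge n^{-5-\xi}\lambda_h(R).$$
At most $r$ eigenvalues of $R$ exceed one. So, by (8), the value of $F$ after this block is at most
$$c(5+\xi)\log n+\sum_{u=0}^{r-c}\Big(8+\frac{\xi}{u+1}\Big)\log n\ \lesssim\ \eta^2r\log n .$$
By (8) again, the same quantity bounds $\sum\log_+d_i$ over all later steps.

Call a block *good* if it comes after the first $t_0$ blocks and
$$\prod_{h\le c}d_{(h)}\le2^c,\qquad \|NL_J\|_F^2\le C_1c\eta^2 . \tag{12}$$
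For large $C_0$ we have $t_0\le t/4$, and at most $t/4$ later blocks violate the first condition. For large $C_1$, (E4) shows that at most $t/4$ blocks violate the second. Thus at least $t/4$ blocks are good.

**A trace inequality.** For a block starting from $R$, put $M=KRK^T$. These $p\times p$ matrices decrease in the semidefinite order from block to block.

Let $O$ be an orthogonal projector whose range lies in that of $Q_{(h)}$, and let $v=\min(\operatorname{rank}O,r)$. We claim that
$$\operatorname{tr}(OM)\lesssim a\sqrt{vm}\,(\rho_{(h)}+1)+\kappa . \tag{13}$$
Indeed, $KR^{1/2}=KR^{1/2}YY^T$. In the Frobenius inner product,
$$\operatorname{tr}(OM)=\|OKR^{1/2}\|_F^2=\langle OGRW,\,OGU\rangle-\langle ONR^{1/2}Y,\,OKR^{1/2}Y\rangle .$$
By (6) and (E2), the first term is $\lesssim\sqrt m\,\rho_{(h)}\cdot a\sqrt v$. By (E5), the second has modulus at most $\frac12\operatorname{tr}(OM)+C(a^2v+\kappa)$. Since $v\le\min(p,r)$, we have $a^2v\le2r\le2m$, and so $a^2v\lesssim a\sqrt{vm}$. This proves (13).

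**Halving the column norms.** The next lemma uses a log-determinant potential, a device familiar from sequential experimental design [19].

**Lemma 7.** *Assume (E1)–(E5), and let $\rho\ge\rho_*$ with $C_*$ sufficiently large. If a block has $\rho_{(c)}\le2\rho$, then at most $C\big(1+\sqrt{rm}/(c\rho)\big)$ later good blocks have $\rho_{(c)}>\rho$. The constant $C$ does not depend on $C_*$.*

*Proof.* Set
$$\theta=a\rho\sqrt{m/c},\qquad x_j=\lambda_j(M)/\theta,\qquad \Psi=\log\det(I+M/\theta).$$
We have $\rho\ge1$ and $\kappa\le c\theta\le\rho\sqrt{2rm}$. Apply (13) in the given block with $O=Q_{(c)}$. For a suitable constant,
$$\sum_{j\ge c}x_j\le\Psi_1:=C\rho\sqrt{rm}/\theta,\qquad \Psi_1\ge c . \tag{14}$$
This remains true in all later blocks, because $M$ decreases.

Now consider a later good block with $\rho_{(c)}>\rho$. For $h\le c$ let $w_h=\rho_{(h)}/\rho\ge1$, and let $\bar w$ be the geometric mean of these numbers. Put
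$$\Xi=\sum_{h\le c}\log(1+x_h).$$
By (14), $\Xi\ge\max(\Psi-\Psi_1,0)$.

*Step 1: a large $\Xi$ forces a large $\bar w$.* For $h\le c$, let $h'=\lceil2h/3\rceil$ and $v=h-h'+1\ge h/3$. The span of the $h$ leading eigenvectors of $M$ meets the range of $Q_{(h')}$ in dimension at least $v$. Applying (13) on a $v$-dimensional subspace of this intersection gives
$$v\theta x_h\lesssim a\sqrt{vm}\,\rho\,w_{h'}+c\theta .$$
Hence $1+x_h\lesssim(c/h)\,w_{h'}$.

The numbers $\log w_h$ are nonnegative and nonincreasing, and at most $3j/2$ values of $h$ have $h'\le j$. Summation by parts therefore gives $\sum_{h\le c}\log w_{h'}\le\frac32c\log\bar w$. Also $\sum_{h\le c}\log(c/h)\le c$. We obtain $\Xi\le Cc+\frac32c\log\bar w$, that is,
$$\bar w^2\gtrsim e^{4\Xi/(3c)} . \tag{15}$$

*Step 2: the block lowers $\Psi$.* By (5), the Gram determinant of $GL_J$ is $\prod_{h\le c}\rho_{(h)}^2/d_{(h)}$. Let $H=(\theta I+M)^{-1/2}$. The Gram determinant of $HGL_J$ is at least this product divided by $\prod_{h\le c}(\theta+\lambda_h(M))=\theta^ce^{\Xi}$. The arithmetic–geometric mean inequality, (12) and (15) give
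$$\|HGL_J\|_F^2\ge\frac{c\rho^2\bar w^2e^{-\Xi/c}}{2\theta}\gtrsim\frac{c\rho^2}{\theta}\,e^{\Xi/(3c)} .$$
On the other hand, $\|HNL_J\|_F^2\le C_1c\eta^2/\theta$. Since $\rho\ge C_*\eta$, for large $C_*$ we get
$$\|HKL_J\|_F^2\ge\gamma c\,e^{\Xi/(3c)},\qquad \gamma=\frac{\rho^2}{C\theta}. \tag{16}$$
The block lowers $M$ by at least $(KL_J)(KL_J)^T$. By concavity of $\log\det$, it lowers $\Psi$ by at least $\|HKL_J\|_F^2$.

*Step 3: counting.* While $\Psi>\Psi_1$, the nondecreasing quantity $\exp(-(\Psi-\Psi_1)/(3c))$ is below one. By (16), each block under consideration raises it by at least $\gamma/3$. This accounts for at most $1+3/\gamma$ blocks.

Once $\Psi\le\Psi_1$, each such block lowers $\Psi\ge0$ by at least $\gamma c$. The total number is thus at most
$$1+\frac{4\Psi_1}{\gamma c}\lesssim1+\frac{\sqrt{rm}}{c\rho}. \qquad ∎$$

*Proof of Proposition 6.* Start from the block in (11). Apply Lemma 7 successively with $\rho=2^i\rho_*$, for $i$ descending from $O(\log n)$ to $0$. A block with $\rho_{(c)}\le\rho_*$ is reached after at most
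$$C\Big(\log n+\frac{\sqrt{rm}}{c\rho_*}\Big)\le C\Big(\frac t{C_0}+\frac t{C_*}\Big)$$
good blocks. For large $C_0$ and $C_*$, this is fewer than the $t/4$ available. ∎

### D. From the sketch to the residual

Let $R\succeq R_k$ be the residual at the start of the block supplied by Proposition 6. Let $\mu_j=\sigma_j^2(R^{1/2}W)$. By (6) and (10),
$$\sum_{j\ge c}\sigma_j^2(GRW)\le4m\rho_*^2,\qquad \lambda_j(R_k)\le\lambda_j(R)\le2\mu_j+18\quad(j\le r). \tag{17}$$
Each part of Theorem 2 needs one more event of failure probability at most $n^{-3}$. The total failure probability is then $6n^{-3}\le1/n$.

*Proof of Theorem 2(a).* We may assume $s<r$, so that $b,\kappa\le r$. Take $c=\lceil b/16\rceil$. Then $ct\ge k/16$ and $\eta^2\le17$, so Proposition 6 applies.

For each candidate residual $R$, let $\sigma=\sigma_s(RW)$. Obtain $X$ from $RW$ by lowering every singular value above $\sigma$ to $\sigma$. Then $X$ is $RW$ times a contraction. Since $\sigma_j(RW)\ge\mu_j/2$,
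$$\|X\|=\sigma,\qquad \|X\|_F^2\ge s\sigma^2+\tfrac14\sum_{j>s}\mu_j^2 .$$

Let $f$ be the Frobenius distance from $GX$ to the matrices of rank at most $c-1$. It is $\sigma$-Lipschitz, and $f\ge\|GX\|_F-\frac14\sqrt b\,\|GX\|$. By (G1), (G2) and $b\le p$,
$$\mathbb Ef\ge\|X\|_F-\sigma-\tfrac14\sqrt b\,\big(\sigma+\|X\|_F/\sqrt p\big)\ge\tfrac34\|X\|_F-2\sqrt b\,\sigma .$$
Choose the constant in $s$ so that $\sqrt s\ge4(2\sqrt b+\sqrt{12\kappa})$. The lower-tail form of (9) then gives $f\ge\frac12\|X\|_F$ for all candidates.

For the residual in (17), we have $f^2\le\sum_{j\ge c}\sigma_j^2(GRW)\le4m\rho_*^2$. Hence
$$\sum_{s<j\le r}\lambda_j^2(R_k)\lesssim m\rho_*^2+r\lesssim m+\frac{rm^2}{k^2}+\frac{\kappa^2}{a^2c}.$$
Finally, $a^2\ge r/p$ and $\kappa\le r$, so the last term is at most $\kappa p/c\le16\,t\log n$. ∎

*Proof of Theorem 2(b).* Take $c=1$, and note that $1\le a\lesssim1$. The additional event is $\sigma_r(GU)\ge1/2$, which follows from (G1), (G3) and $p\ge C(r+\log n)$.

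Fix $j\le r$. Let $Y_j$ be the first $j$ columns of $Y$, and let $i=\lceil j/2\rceil$. Then
$$GR^{1/2}Y_j=GU(R^{1/2}W)^TY_j+NR^{1/2}Y_j .$$
The $j$th singular value of the first term is at least $\frac12\sqrt{\mu_j}$. By (E5), the $(j-i+1)$st singular value of the second term is $\lesssim\sqrt{1+\kappa/j}$.

Multiplying $GRW$ by the $j$ leading right singular vectors of $R^{1/2}W$ gives $GR^{1/2}Y_j\operatorname{diag}(\sqrt{\mu_1},\dots,\sqrt{\mu_j})$. So Weyl's inequality yields
$$\sigma_i(GRW)\ge\sqrt{\mu_j}\,\Big(\tfrac12\sqrt{\mu_j}-C\sqrt{1+\kappa/j}\Big).$$
It follows that
$$\mu_j\lesssim\sigma_{\lceil j/2\rceil}(GRW)+1+\kappa/j .$$
Square this, sum over $j\le r$, and use (17). We obtain
$$\sum_{j\le r}\lambda_j^2(R_k)\lesssim m\rho_*^2+r+\kappa^2\lesssim\eta^2m+\frac{rm^2}{t^2}+\kappa^2 . \qquad ∎$$

*Proof of Corollary 3.* The error decreases with $k$. We may therefore apply Theorem 2(b), with $m=n$, at
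$$k'=\min\big(k,\ \lceil\max(\sqrt{rn},\,Cr\log n)\rceil\big).$$
Then $\eta\lesssim1$ and $\sqrt r\,n/k'\le\sqrt n+\sqrt r\,n/k$. Moreover,
$$\frac{k'\log n}p\lesssim\frac{\sqrt{rn}\log n+r\log^2n}{r+\log^2n}\lesssim\sqrt n .$$
The eigenvalues with $j>r$ contribute at most $n\lambda_{r+1}^2(A)$ to the squared error. The statement about singular values follows from (2). ∎

## V. Lower bounds and comparisons

All the examples are built from $E_m=I_m+\mathbf 1\mathbf 1^T$. After $z<m$ pivots, its Schur complement is $I_{m-z}+\mathbf 1\mathbf 1^T/(z+1)$, whose norm is
$$(m+1)/(z+1). \tag{18}$$

### A. Comparison with the best pivots

The following type of example is due to Wang and Zhang [15]. We include the proof in order to allow for removed eigenvalues.

**Proposition 8.** *Let $r$ divide $n$, and let $r\le k<n/2$. Let $A$ be the direct sum of $r$ copies of $E_{n/r}$, so that $\lambda_{r+1}(A)=1$. For any $k$ pivots and any $s\le r/4$,*
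$$\sum_{j>s}\lambda_j^2(R_k)\ge\max\Big\{\frac n4,\ \frac{rn^2}{36k^2}\Big\}.$$

*Proof.* All $n-k$ nonzero eigenvalues of $R_k$ are at least one, which gives the first bound. At least $r/2$ copies receive at most $2k/r$ pivots. By (18), each of them leaves an eigenvalue of at least $n/(3k)$. At least $r/4$ of these eigenvalues survive the removal. ∎

### B. Comparison with diagonal pivoting and swaps

**Proposition 9.** *Let $g>1$, let $n\ge6g$ be even, and let $A=E_{n/2}\oplus3gI_{n/2}$. Let $1\le k<n/2$. Diagonal pivoting, and every set of $k$ pivots that satisfies (3), give*
$$\|R_k\|=\lambda_1(A)\ge\frac n{6g}\,\lambda_2(A).$$

*Proof.* The diagonal entries of the first summand equal $2<3g$, so diagonal pivoting never enters it. For any $k$ pivots we have $\alpha=3g$. A pivot $i$ in the first summand would give $(\widehat A^{-1})_{ii}\ge1/A_{ii}=1/2$, contradicting (3). In both cases the first summand is untouched. ∎

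On this matrix, Algorithm 1 with $b=1$, $p\ge C\log^2n$ and $k\ge C\log n$ has error $O(\sqrt n+n/k)\,\lambda_2(A)$ by Corollary 3. For fixed $g$ and $\sqrt n\le k<n/2$, enforcing (3) therefore increases the error by a factor of order at least $\sqrt n$.

### C. Comparison with methods that read few entries

A hidden-block example of Musco and Woodruff [16] shows what the pass over $A$ buys. Choose a set $D$ of $m$ indices uniformly at random. Let $A(D,D)=E_m$, and let $A$ agree with $2I$ elsewhere.

Consider a method that reads at most $z$ entries and returns $k$ pivots. It behaves as it does on $2I$ until it reads an off-diagonal entry inside $D$. Hence its pivots miss $D$, and its 2-norm error is $m+1$, with probability at least
$$1-zm^2/n^2-km/n .$$

Take $m=\lceil n^{1/4}\rceil$ and $k=\lceil\sqrt m\rceil$. Every method that reads $o(n^{3/2})$ entries then has error $m+1$ with probability $1-o(1)$. By Theorem 2(b) with $r=b=1$ and $p\ge C\log n$, Algorithm 1 has 2-norm error $O(\sqrt m)$.

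### D. The cost of blocking

Theorem 2(b) contains the number of blocks $t$, where Theorem 2(a) contains $k$. This cannot be avoided.

**Proposition 10.** *Let $n$ be even, $\max(2b,4\log n)\le p\le n/32$, and $k=tb\le n/128$. For $A=E_{n/2}\oplus17I_{n/2}$, with probability at least $1-2/n$, Algorithm 1 gives*
$$\|R_k\|\ge\frac n{68\,t}\,\lambda_2(A).$$

*Proof.* Let $G_2$ be the last $n/2$ columns of $G$. By (G1) and (G3), with probability at least $1-2/n$, every column of $G$ has norm at most $2$ and $\sigma_p^2(G_2)\ge n/(8p)$.

Suppose a block has already chosen a pivot $i$ in the first summand. In the residual at the start of the block, any other unpivoted column $j$ of that summand differs from column $i$ by $e_j-e_i$. Its projected sketch therefore has norm at most $4$.

The current projector $Q$ has rank at least $p/2$, so $\|QG_2\|_F^2\ge n/16$. The columns already used contribute at most $4k\le n/32$ to this sum. Some unused column of the second summand thus has a projected sketch of norm at least $17/4$, and QRCP prefers it.

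Each block therefore takes at most one pivot in the first summand. By (18), $\|R_k\|\ge n/(4t)$, while $\lambda_2(A)=17$. ∎

## VI. Conclusion

Greedy pivots from a single recycled sketch give spectrum-revealing bounds without swaps, for every block size, once the eigenvalue indices may be displaced. Under the oversampling conditions of Section III, the Frobenius error has optimal worst-case order apart from $O(b+k\log n/p)$ eigenvalues. For $b=1$ and $p\ge C(r+\log^2n)$, it has that order outright.

We have not shown that the displacement of order $k\log n/p$ or the oversampling factor $\log n$ is necessary. Our constants are not optimized, and we have not treated rounding errors in the sketch update.
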